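# A Short Convergence Proof for the Projected Surrogate Constraints Method with Continuous Residually Directed Weights

Claude

*Autonomous unpublished manuscript*

The projected surrogate constraints method (PSC-method) iterates an operator $T$ in order to treat a linear split feasibility problem in $\mathbb{R}^n$, which may be inconsistent. The main theorem of Cegielski [4] asserts that, with a suitable constant step size, the iterates converge to a fixed point whenever the weights are residually directed with respect to $\operatorname{Fix}T\neq\varnothing$ and compatible with $\operatorname{Fix}T$. Its proof tacitly uses continuity of the weights, and we show that the statement is false as printed.

For the same step size, and for weights residually directed with respect to $\operatorname{Fix}T\neq\varnothing$, we prove that the iterates converge to a fixed point if and only if the weight operator, restricted to the closure of the orbit, is continuous. This covers every case in which the printed assertion is true, and compatibility is not needed. The convergence proof consists of one inequality and the choice of one nearest point.

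*Keywords:* Split feasibility problem, surrogate constraints, Fejér monotonicity, nearest point

*Mathematics Subject Classification:* 65K05, 90C25, 47H09

## 1. Introduction

Let $C\subset\mathbb{R}^n$ be nonempty, closed and convex, let $A\ne0$ be a real $n\times m$ matrix and let $b\in\mathbb{R}^m$. The *linear split feasibility problem* asks for a point $x\in C$ with $A^\top x\le b$. It is a special case of the split feasibility problem of Censor and Elfving [5]. We do not assume that it has a solution.

Write $r(x)=A^\top x-b$ and $\lambda=\lambda_{\max}(A^\top A)$. Fix a *weight operator* $w:C\to\mathbb{R}^m_+$ and numbers $\rho>0$ and $\mu\in(0,2)$. Throughout the paper,

$$T(x)=P_C\big(x-\sigma Aw(x)\big),\qquad \sigma=\frac{\mu}{\rho\lambda}, \tag{1}$$

and $(x_k)$ is the sequence given by

$$x_1\in C,\qquad x_{k+1}=T(x_k). \tag{2}$$

This is the PSC-method of [4] with constant step size. For $w=r_+$ and $\rho=1$ it is the CQ-method of Byrne [2] for linear inequalities. The long steps of Yang and Murty [10] are the subject of a separate theorem in [4] and are not considered here.

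The main result of [4] reads as follows; its terms are defined in Section 2.

> **[4, Theorem 5.1].** If $w$ is a weight strategy, is residually directed with modulus $\rho$ with respect to $\operatorname{Fix}T\ne\varnothing$, and is compatible with $\operatorname{Fix}T$, then $(x_k)$ converges to a point of $\operatorname{Fix}T$.

This statement cannot be proved verbatim, because Example 2.5 below contradicts it. The proof in [4] passes from $Aw(x_k)\to Aw(z)$ to $Aw(x^*)=Aw(z)$ at a cluster point $x^*$, and so relies on continuity of $w$. Continuity is established in [4] only for weights residually directed with respect to all of $C$.

We keep the residual orientation with respect to $\operatorname{Fix}T\neq\varnothing$, drop the other two hypotheses, and assume that $w$ is continuous on the closure of the orbit. This assumption is also necessary for the conclusion, so no correction of the statement can cover more cases.

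The idea of the proof is that $T$ moves every non-fixed point strictly closer to a given fixed point $z$. The closure of the orbit is invariant under $T$, so its point nearest to $z$ cannot be moved closer. That point is therefore fixed, and it turns out to be the limit. The ingredients are classical. The inequality we use is a form of the forward–backward estimate for cocoercive operators (cf. Tseng [9]). The use of a strict decrease of distances goes back to Edelstein [7] and to Diaz and Metcalf [6]; see also Elsner, Koltracht and Neumann [8].

Section 2 presents the conditions on the weights, together with examples. Section 3 contains the inequality. In Section 4 we prove convergence and compare the argument with earlier ones. Sections 3 and 4 prove everything they need from Definition 2.1.

Our notation is as follows:

$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean scalar product and norm, so that $\|Av\|^2\le\lambda\|v\|^2$,

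$r_+$ is the coordinatewise nonnegative part of a vector $r$,

$\operatorname{Fix}T$ is the set of fixed points of $T$,

$K\subset C$ is the closure of the orbit $\{x_k:k\ge1\}$,

$P_C$ is the metric projection onto $C$. It is continuous and satisfies

$$\langle u-P_C(u),\,P_C(u)-y\rangle\ge0\qquad\text{for all }u\in\mathbb{R}^n,\ y\in C. \tag{3}$$

## 2. Conditions on the weights

The following notions come from [4].

**Definition 2.1.** The operator $w$ is *residually directed with modulus $\rho$ with respect to* $D\subset C$ if

$$\rho\langle r(x)-r(z),\,w(x)-w(z)\rangle\ge\|w(x)-w(z)\|^2\qquad\text{for all }x\in C,\ z\in D. \tag{4}$$

**Definition 2.2.** The operator $w$ is a *weight strategy* if $w(x)=0$ whenever $\langle r(x),w(x)\rangle\le0$. It is *compatible* with $\operatorname{Fix}T$ if, for each $z\in\operatorname{Fix}T$, every $x\in C$ with $w(x)=w(z)$ minimizes $\langle Aw(z),\cdot\rangle$ over $C$.

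Definition 2.2 serves only for comparison with [4].

**Remark 2.3.** By the Cauchy–Schwarz inequality, (4) gives $\|w(x)-w(z)\|\le\rho\|r(x)-r(z)\|$. Hence $w$ is continuous at each point of $D$. For $D=C$ it is continuous everywhere, as noted in [4, Remark 3.3].

**Example 2.4.** As in [4, Example 3.15], let the $i$-th coordinate of $w(x)$ be $f_i\big((r_i(x))_+\big)$, where $f_i:\mathbb{R}_+\to\mathbb{R}_+$ is nondecreasing and $\rho$-Lipschitz and $f_i(0)=0$. The function $g_i(s)=f_i(s_+)$ is nondecreasing and $\rho$-Lipschitz on $\mathbb{R}$, so

$$\big(g_i(s)-g_i(t)\big)^2\le\rho\,(s-t)\big(g_i(s)-g_i(t)\big).$$

Summation over $i$ gives (4) with $D=C$.

Such weights need not be compatible with $\operatorname{Fix}T$. Take $n=m=1$, $A=1$, $b=0$, $C=[1,\infty)$ and $f_1(s)=\min\{s,1\}$. Then $\operatorname{Fix}T=\{1\}$ and $w(2)=w(1)=1$, but $2$ does not minimize the function $y\mapsto y$ over $C$.

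**Example 2.5.** Take $n=m=1$, $A=1$, $b=0$, $C=\mathbb{R}$, $\rho=2$ and any $\mu\in(0,2)$, so that $\sigma=\mu/2\in(0,1)$. Put

$$w(x)=\begin{cases}0&\text{if }x\le0,\\ x&\text{if }0<x\le1,\\ x-1&\text{if }x>1.\end{cases}$$

Then $T(x)=x-\sigma w(x)$ and $\operatorname{Fix}T=(-\infty,0]$. All hypotheses of [4, Theorem 5.1] hold:

(a) $w$ is a weight strategy, because $xw(x)\le0$ only for $x\le0$.

(b) Inequality (4) holds for $z\le0$. Both sides vanish if $x\le0$, and $x-z\ge w(x)>0$ if $x>0$.

(c) $w$ is compatible with $\operatorname{Fix}T$, because $Aw(z)=0$ for $z\in\operatorname{Fix}T$.

Nevertheless, for $x_1=2$ we get $x_k=1+(1-\sigma)^{k-1}\to1\notin\operatorname{Fix}T$.

## 3. Strict Fejér monotonicity

**Lemma 3.1.** *Let $w$ be residually directed with modulus $\rho$ with respect to $\operatorname{Fix}T$. If $x\in C$ and $z\in\operatorname{Fix}T$, then $\|T(x)-z\|\le\|x-z\|$, with equality only if $T(x)=x$.*

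**Proof.** Put

$$v=w(x)-w(z),\qquad p=T(x)-z,\qquad q=x-T(x)-\sigma Av.$$

Inequality (3), for $(u,y)=(x-\sigma Aw(x),\,z)$ and for $(u,y)=(z-\sigma Aw(z),\,T(x))$, gives

$$\langle x-\sigma Aw(x)-T(x),\,p\rangle\ge0\qquad\text{and}\qquad\langle\sigma Aw(z),\,p\rangle\ge0.$$

Adding these yields $\langle q,p\rangle\ge0$. Since $p+q=x-z-\sigma Av$, we obtain from (4)

$$\begin{aligned}\|p\|^2+\|q\|^2\le\|p+q\|^2&=\|x-z\|^2-2\sigma\langle r(x)-r(z),v\rangle+\sigma^2\|Av\|^2\\&\le\|x-z\|^2-\frac{\sigma(2-\mu)}{\rho}\,\|v\|^2.\end{aligned} \tag{5}$$

Thus $\|p\|\le\|x-z\|$. Equality forces $v=0$ and $q=0$, whence $T(x)=x$. □

## 4. Convergence results

**Theorem 4.1.** *Let $(x_k)$ be generated by (1)–(2) with $\mu\in(0,2)$, and let $w$ be residually directed with modulus $\rho$ with respect to $\operatorname{Fix}T\ne\varnothing$. If the restriction $w|_K$ is continuous, then $(x_k)$ converges to a point of $\operatorname{Fix}T$.*

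**Proof.** Take $z\in\operatorname{Fix}T$, and let $x^*$ be a point of the nonempty closed set $K\subset\mathbb{R}^n$ nearest to $z$. Since $T|_K$ is continuous and maps the orbit into itself, $T(x^*)\in K$. Hence $\|T(x^*)-z\|\ge\|x^*-z\|$, and Lemma 3.1 gives $x^*\in\operatorname{Fix}T$. By the same lemma, the sequence $\|x_k-x^*\|$ is nonincreasing. Its infimum is $0$ because $x^*\in K$, so $x_k\to x^*$. □

The continuity assumption cannot be weakened.

**Proposition 4.2.** *Let $w$ be residually directed with respect to $\operatorname{Fix}T$. If $x_k\to x^*\in\operatorname{Fix}T$, then $w|_K$ is continuous.*

**Proof.** Every point of $K$ other than $x^*$ is isolated in $K$, and $w$ is continuous at $x^*$ by Remark 2.3. □

**Corollary 4.3.** *Let $\mu\in(0,2)$ and $\operatorname{Fix}T\neq\varnothing$. Suppose that one of the following holds:*

(i) *$w$ is continuous and residually directed with modulus $\rho$ with respect to $\operatorname{Fix}T$;*

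(ii) *$w$ is residually directed with modulus $\rho$ with respect to $C$.*

*Then, for every $x_1\in C$, the sequence (2) converges to a point of $\operatorname{Fix}T$.*

**Proof.** Condition (ii) implies (i) by Remark 2.3, and under (i) Theorem 4.1 applies. □

**Remark 4.4.** Corollary 4.3(i) is [4, Theorem 5.1] with its tacit assumption stated and with both conditions of Definition 2.2 removed. Part (ii) covers all weights of Example 2.4, provided that $\operatorname{Fix}T\ne\varnothing$, and no compatibility has to be verified. These include the weights $r_+$ of the CQ-method and the other weights in [4, Examples 3.15–3.17].

**Remark 4.5.** We compare the proof with the three earlier arguments known to us.

(a) The proof in [4] discards the term $\|q\|^2$ in (5). It then has to identify a cluster point as a fixed point by means of Remark 3.4, Lemma 2.1 and Lemma 3.8 of that paper and the compatibility hypothesis. Keeping $\|q\|^2$ removes all four.

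(b) The argument suggested in [4, Remark 5.3], following Byrne [3], needs (4) with $D=C$. It shows that $I-\sigma Aw$ is averaged, uses the fact that a composition of averaged operators is averaged, and invokes the Krasnoselskii–Mann theorem. The standard proof of that theorem, like the direct proofs for cocoercive operators, sums the Fejér inequalities, deduces $x_k-T(x_k)\to0$ and passes to a convergent subsequence. None of these steps occurs above.

(c) Closest to our proof is the convergence principle for continuous, strictly quasi-nonexpansive operators, also called paracontractions [6, 7, 8]. For continuous $w$, Lemma 3.1 says that $T$ is such an operator, and the principle itself is not new. Its usual proof shows that the orbit is bounded and that $\|x_k-z\|$ has a limit. It then extracts a convergent subsequence and evaluates that limit along both the subsequence and its shift. The choice of a nearest point of $K$ replaces these steps, and it is the only place where the limit argument uses compactness.

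**Remark 4.6.** Closedness conditions on $I-T$ are a familiar requirement for quasi-nonexpansive operators; see, e.g., Bauschke, Chen and Wang [1]. Example 2.5 shows that compatibility is no substitute for them, since there $x_k\to1$ and $x_k-T(x_k)\to0$ although $T(1)\ne1$.

## References

[1] H. H. Bauschke, J. Chen, X. Wang: A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition, arXiv:1211.1639 (2012).

[2] C. Byrne: Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002) 441–453.

[3] C. Byrne: A unified treatment of some iterative algorithms in signal processing and image reconstruction, Inverse Probl. 20 (2004) 103–120.

[4] A. Cegielski: Convergence of the projected surrogate constraints method for the linear split feasibility problems, J. Convex Anal. 14 (2007) 169–183.

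[5] Y. Censor, T. Elfving: A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

[6] J. B. Diaz, F. T. Metcalf: On the set of subsequential limit points of successive approximations, Trans. Amer. Math. Soc. 135 (1969) 459–485.

[7] M. Edelstein: A remark on a theorem of M. A. Krasnoselski, Amer. Math. Monthly 73 (1966) 509–510.

[8] L. Elsner, I. Koltracht, M. Neumann: Convergence of sequential and asynchronous nonlinear paracontractions, Numer. Math. 62 (1992) 305–319.

[9] P. Tseng: Applications of a splitting algorithm to decomposition in convex programming and variational inequalities, SIAM J. Control Optim. 29 (1991) 119–138.

[10] K. Yang, K. G. Murty: New iterative methods for linear inequalities, J. Optimization Theory Appl. 72 (1992) 163–185.
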